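# An anchored SQP method for non-strictly monotone variational inequalities, with complexity bounds free of Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sequential quadratic programming (SQP) method, the curvature of the constraints reaches the subproblem only through one weighted sum of Hessians, whose weights must be chosen before the Lagrange multipliers are known. Patriksson proposed such a method for monotone variational inequalities, designed to require no knowledge of the size of the multipliers. His convergence theorem gives no rate.

We give an SQP method for a monotone $C^1$ mapping on a compact convex set with $m$ consistent convex $C^2$ constraints. Its subproblems are affine variational inequalities with elastic linearized constraints, and the only problem constant it uses is the diameter of the ground set. If the Jacobian of the mapping and the Hessians of the constraints are Lipschitz continuous, it reaches gap $\varepsilon$ and constraint violation $\delta$ after $\tilde O(\varepsilon^{-2/5}+\delta^{-2/5})$ subproblems. If the mapping is affine and the constraints are quadratic, $\tilde O(\delta^{-1/3})$ subproblems suffice. These bounds need no constraint qualification and involve neither the dimension nor any multiplier. The number $m$ enters only the logarithmic factors hidden in $\tilde O$. The exponent of $\varepsilon$ in the first bound and that of $\delta$ in the second are optimal within a class of regularized SQP methods.

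**Keywords:** Variational inequalities, gap function, sequential quadratic programming, Halpern iteration, complexity.

## 1 Introduction

We study the problem of finding $x^*$ such that

$$0\in F(x^*)+N_{X\cap G}(x^*),\qquad G:=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $N_S$ is the normal cone mapping of $S$. The following assumptions are in force throughout. The set $X$ is compact and convex, and $D>0$ is a given bound on its diameter. Each $g_i:\mathbb R^n\to\mathbb R$ is convex and in $C^2$, and $X\cap G\neq\emptyset$. The mapping $F$ is monotone on $X$ and in $C^1$ near $X$. Norms without a subscript are Euclidean or spectral.

The Karush–Kuhn–Tucker (KKT) system of (1) is

$$0\in\begin{pmatrix}F(x^*)+\nabla g(x^*)^T\lambda^*\\-g(x^*)\end{pmatrix}+N_{X\times\mathbb R^m_+}(x^*,\lambda^*).\tag{2}$$

It is solvable under the Slater condition, that $g_i(\bar x)<0$ for all $i$ and some $\bar x\in X$. We assume this condition only where we say so.

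We regard $X$ as simple and $G$ as complicated, so that $G$ is to be linearized. Let

$$\begin{gathered}W(x,p):=\sum_{i=1}^m p_i\nabla^2g_i(x),\qquad H(x,p):=\nabla F(x)+W(x,p),\\ T(x):=\{y\mid g(x)+\nabla g(x)(y-x)\le0\}\supseteq G.\end{gathered}\tag{3}$$

Given $x\in X$ and a multiplier estimate $p\ge0$, the classical SQP subproblem is to find $y$ with

$$0\in F(x)+H(x,p)(y-x)+N_{X\cap T(x)}(y).\tag{4}$$

Progress is measured by the constraint violation and by the gap function

$$\psi(x):=\max_{y\in X\cap T(x)}F(x)^T(x-y),\tag{5}$$

which majorizes the usual strong and weak gap functions over $X\cap G$.

Taji and Fukushima [TaF95, TaF96] combined a regularized form of (5) with an exact penalty term. They require stronger monotonicity properties, and a penalty parameter that exceeds the multipliers. Patriksson [Pat00] set out to remove both requirements. His main result, Theorem 4.3, asserts under the Slater condition that the primal–dual iterates of an adaptive descent method are bounded and approach the solution set of (2). It contains no rate. (At infeasible starting points it also needs an amendment; see Section 6.)

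Rates have since been obtained for first-order methods, in terms of the weak gap. Zhang, He and Muehlebach [ZHM24] use $O(\varepsilon^{-2})$ quadratic programs and no information on the multipliers. Yao et al. [YJS26] use $O(\varepsilon^{-1})$, but their bound on the constraint violation does not tend to zero. Boob, Deng and Khalafi [BDK23] obtain $O(\varepsilon^{-1})$ for both criteria by a primal–dual method. Wu, Luo and Ouyang [WLO26] need $O(\varepsilon^{-1})$ values of $F$ and $O(\varepsilon^{-1/2})$ values of $\nabla g$, provided that an input parameter is at least $\|\lambda^*\|+1$.

For second-order methods and Lipschitz continuous Jacobians, the ergodic bound $\tilde O(\varepsilon^{-2/3})$ of Monteiro and Svaiter [MoS12] was improved by means of the Halpern iteration in [CZW26]. The optimal order is now known to be $\varepsilon^{-2/5}$, up to logarithms [ZWZ26, ZCP26, JiY26]. Applied to (1), these methods have subproblems posed over the nonlinear set $X\cap G$. Applied to (2), they have linearized constraints, but a multiplier vector must then exist. The resulting bounds grow polynomially with its norm and with the Euclidean Lipschitz constant of the Jacobian in (2). That constant can be of order $\sqrt m$ even for quadratic constraints with Hessians of norm one.

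We show that neither dependence is necessary. Choose non-negative constants such that, for all $x,y\in X$ and all $i$,

$$\begin{gathered}\|\nabla^2g_i(x)\|\le L,\qquad\|\nabla F(x)-\nabla F(y)\|\le\eta_F+M_F\|x-y\|,\\ \|\nabla^2g_i(x)-\nabla^2g_i(y)\|\le\eta_g+M_g\|x-y\|.\end{gathered}\tag{6}$$

Such constants always exist, and the Lipschitz case is $\eta_F=\eta_g=0$. For tolerances $\varepsilon,\delta\in(0,1]$, put

$$K_*:=1+\Big(\frac{M_FD^3}{\varepsilon}\Big)^{2/5}+\Big(\frac{M_gD^3}{\delta}\Big)^{2/5}+\Big(\frac{LD^2}{\delta}\Big)^{1/3}+\frac{\eta_FD^2}{\varepsilon}+\frac{\eta_gD^2}{\delta}.\tag{7}$$

Let $\Xi\ge2$ be a common upper bound on $m$, $D$, $L$, $1/\varepsilon$, $1/\delta$, $K_*$, and on $\|F\|$, $\|\nabla F\|$, $|g_i|$, $\|\nabla g_i\|$ over $X$. The notation $\tilde O$ hides a fixed power of $\log\Xi$.

Our main result, Theorem 4.2, is that $\tilde O(K_*)$ SQP subproblems yield a point with $\psi(x)\le\varepsilon$ and $\max_ig_i(x)\le\delta$. The algorithm does not use the constants in (6), nor $\Xi$. Under the Slater condition it also has the primal–dual convergence property asserted in [Pat00] (Corollary 4.3). We know of no earlier method with linearized constraints that attains the exponents in (7) with only a logarithmic dependence on $m$.

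The proof rests on two observations. First, SQP steps converge linearly once $W$ at the true multiplier is known within a constant factor, however degenerate the constraints are. Second, suppose that the multiplier estimates grow exponentially with the constraint values. Then the failure of such an approximation between two points is bounded by the slack in the monotonicity inequality for those points. Along an anchored proximal iteration this slack is very small on average.

Several ingredients are borrowed. Anchoring is due to Halpern [Hal67]. The use of a linear predictor, together with an aggregate bound on second differences, is taken from [ZWZ26]; see also [JiY26]. Exponential penalties are classical [TsB93], and the stability of their Hessians is exploited in [CJJ20]. Our subproblem is of the stabilized type [Wri98]. That linearization errors need only be weighted by nearly optimal multipliers is used for first-order methods in [ZhL22].

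Section 2 introduces a merit function and the multiplier estimate. The algorithm is given in Section 3 and analyzed in Section 4. Section 5 treats two classes of problems and proves lower bounds for them, and Section 6 collects some remarks.

## 2 A merit function

For $x\in X$ and $p\in\mathbb R^m_+$, Lagrangian relaxation of (5) gives

$$\Psi(x,p):=\max_{y\in X}\big\{F(x)^T(x-y)-p^T[g(x)+\nabla g(x)(y-x)]\big\}.\tag{8}$$

This function is continuous, and is evaluated by maximizing a linear function over $X$. We call $(x,p)$ *acceptable* if $\Psi(x,p)\le\varepsilon$ and $\max_ig_i(x)\le\delta$.

**Proposition 2.1** ($\Psi$ is a merit function). *Let $x\in X$ and $p\ge0$.*

(a) *$\psi(x)\le\Psi(x,p)$.*

(b) *$(x,p)$ solves (2) if and only if $g(x)\le0$ and $\Psi(x,p)\le0$.*

(c) *If $\bar x$ is a Slater point, then $\|p\|_1\min_i\{-g_i(\bar x)\}\le\Psi(x,p)+D\|F(x)\|$.*

*Proof.* (a) The square bracket in (8) is non-positive for $y\in T(x)$.

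(b) If $g(x)\le0$ and $\Psi(x,p)\le0$, the choice $y=x$ gives $p^Tg(x)=0$. Given this equality, $\Psi(x,p)\le0$ is equivalent to the first row of (2). The same equivalence proves the converse.

(c) Take $y=\bar x$ in (8), and use $g(x)+\nabla g(x)(\bar x-x)\le g(\bar x)$. □

We next tie $p$ to $x$. For an integer $\ell\ge1$, let $\tau:=\delta/(2\ell)$, $\omega:=2^{-\ell}$, and

$$\pi(s):=\sum_{j=0}^{2\ell}w_j\max\{0,s-j\tau\},\qquad w_0:=\frac\omega\tau,\quad w_j:=\frac{2^{j-1}\omega}{\tau}\ \ (j\ge1).\tag{9}$$

This is a piecewise linear interpolant of an exponential function. It acts on vectors componentwise.

**Proposition 2.2** (Properties of $\pi$). *The function $\pi$ is non-decreasing, vanishes for $s\le0$, has Lipschitz constant $2^\ell/\tau$, and satisfies $\pi(\delta)\ge2^{\ell-1}$. For all $s,s'\in\mathbb R$,*

(a) *$\pi(s)\le\omega+s\pi(s)/\tau$;*

(b) *$\pi(s)\le2\pi(s')+\omega+(2/\tau)[\pi(s)-\pi(s')](s-s')$.*

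*Proof.* For $j=0,\dots,2\ell$, the slope immediately to the right of $j\tau$ is $2^j\omega/\tau$, and $\pi(j\tau)=(2^j-1)\omega$. This gives the first assertions. Part (a) is clear for $s\ge\tau$, and for $s\le\tau$ it follows from $\pi(s)\le\omega$ and $s\pi(s)\ge0$.

For (b), the last term is non-negative, so we may assume that $\pi(s)+\omega>2[\pi(s')+\omega]$. The slope of $\pi$ never exceeds $(\pi+\omega)/\tau$, so $\ln(\pi+\omega)$ has Lipschitz constant $1/\tau$. Hence $s-s'\ge\tau\ln2\ge\tau/2$, and the last term in (b) is at least $\pi(s)-\pi(s')$. □

For $x,y\in X$, define

$$\begin{gathered}p(x):=\pi(g(x)),\qquad A(x):=F(x)+\nabla g(x)^Tp(x),\\ \Delta(x,y):=[p(x)-p(y)]^T[g(x)-g(y)]\ge0.\end{gathered}\tag{10}$$

**Proposition 2.3** (Monotonicity controls the change of curvature). *Let $x,y,z\in X$ and $\rho:=m\omega+2\Delta(x,y)/\tau$. Then*

(a) *$[A(x)-A(y)]^T(x-y)\ge\Delta(x,y)$;*

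(b) *$\|p(x)\|_1\le2\|p(y)\|_1+\rho$;*

(c) *$W(z,p(x))\preceq2W(z,p(y))+L\rho I$.*

*Proof.* By convexity, $p(x)^T\nabla g(x)(x-y)\ge p(x)^T[g(x)-g(y)]$. Add the same inequality with $x$ and $y$ interchanged, and use the monotonicity of $F$, to obtain (a).

By Proposition 2.2(b), $p_i(x)\le2p_i(y)+\rho_i$ with $\rho_i\ge0$ and $\sum_i\rho_i=\rho$. This gives (b). It also gives (c), since $0\preceq\nabla^2g_i(z)\preceq LI$. □

The next result takes the place of a constraint qualification. It bounds the multiplier estimate at every point where the algorithm does not stop.

**Proposition 2.4** (Points that are not acceptable). *Let $2^\ell\delta\ge4(\Xi D+1)$, $x\in X$ and $a\in A(x)+N_X(x)$. If $(x,p(x))$ is not acceptable, then*

$$D\|a\|\ge\varepsilon\qquad\text{and}\qquad\|p(x)\|_1\le m\omega+2D\|a\|/\tau.$$

*Proof.* Put $P:=p(x)^Tg(x)$, a sum of non-negative terms. Since $A(x)^T(x-y)\le a^T(x-y)$ for $y\in X$, we have $D\|a\|\ge\Psi(x,p(x))+P$.

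If $\Psi(x,p(x))>\varepsilon$, then $D\|a\|\ge\varepsilon+P$. Otherwise $g_i(x)>\delta$ for some $i$, so that $P\ge2^{\ell-1}\delta\ge2(\Xi D+1)$. As $X\cap T(x)\supseteq X\cap G\ne\emptyset$, we also have $\Psi(x,p(x))\ge\psi(x)\ge-\Xi D$. Thus $D\|a\|\ge P/2\ge1$.

In both cases $D\|a\|\ge\max\{\varepsilon,P/2\}$. Finally, $\|p(x)\|_1\le m\omega+P/\tau$ by Proposition 2.2(a). □

## 3 An anchored SQP algorithm for variational inequalities

Each iteration of the algorithm approximates the unique solution $\hat x$ of a strongly monotone problem

$$0\in A(x)+\gamma(x-c)+N_X(x),\tag{11}$$

where $\gamma>0$ and $c\in X$. Fix a point $z\in X$ and an estimate $p\ge0$. The *subproblem* at $y\in X$ with damping $\beta>0$ is to find $y^+\in X$ such that

$$\begin{gathered}0\in F(y)+[H(z,2p)+\beta I](y^+-y)+\gamma(y^+-c)+\nabla g(y)^T\lambda^++N_X(y^+),\\ \lambda^+=\pi\big(g(y)+\nabla g(y)(y^+-y)\big).\end{gathered}\tag{12}$$

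We have $d^T\nabla F(z)d\ge0$ for $d\in X-X$; this holds for $z$ in the relative interior of $X$, and hence on $X$ by continuity. The problem (12) is therefore strongly monotone and has a unique solution.

It is an elastic and regularized form of (4). Indeed, introduce variables $s_{ij}$ with costs $w_js_{ij}^2/2$ and the linear constraints

$$g_i(y)+\nabla g_i(y)^T(y^+-y)\le j\tau+s_{ij},\qquad i=1,\dots,m,\quad j=0,\dots,2\ell.$$

By (9), the multipliers $w_js_{ij}$ of these constraints sum over $j$ to $\lambda_i^+$. Thus (12) is an affine variational inequality in $(y^+,s)$. It is a quadratic program when $\nabla F(z)$ is symmetric and $X$ is a polytope.

The solution of (12) supplies a residual for (11), namely

$$\begin{aligned}\xi^+&:=A(y^+)-F(y)-[H(z,2p)+\beta I](y^+-y)-\nabla g(y)^T\lambda^+\\&\ \in A(y^+)+\gamma(y^+-c)+N_X(y^+).\end{aligned}\tag{13}$$

Let $Q:=W(z,2p)$ and $\|u\|_Q^2:=u^TQu$. A *pass with final damping $\beta$* starts at $y^0:=z$, and obtains $y^{j+1}$ from the subproblem at $y^j$ with damping

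$$\beta_j:=\max\{\beta,(4/5)^j\|Q\|\}.\tag{14}$$

Let $j_0$ be the first index with $\beta_j=\beta$.

**Proposition 3.1** (Contraction properties). *Let $r:=\|z-\hat x\|$. Suppose that $\chi_F,\chi_g\ge0$ are such that, for all $x\in X$ with $\|x-z\|\le4r$,*

$$\|\nabla F(x)-\nabla F(z)\|\le\chi_F,\qquad\tfrac14Q-\chi_gI\preceq W(x,p(\hat x))\preceq Q+\chi_gI.\tag{15}$$

*If $\beta\ge\gamma+8\chi_g+\chi_F^2/\gamma$, then*

$$\|y^j-\hat x\|\le2r\cdot2^{-(j-j_0)\gamma/(8\beta)},\qquad j\ge j_0.$$

*Proof.* If $r=0$, then $y^j=\hat x$ for all $j$, so let $r>0$. Put $\hat p:=p(\hat x)$ and $\varphi:=\hat p^Tg$, and let

$$B(u,v):=\varphi(u)-\varphi(v)-\nabla\varphi(v)^T(u-v).$$

*One step.* Let $y^+$ solve the subproblem at $y$ with damping $\beta'\ge\beta$. Write $e:=y-\hat x$, $e^+:=y^+-\hat x$ and $d:=y^+-y$, and assume for now that $\|e\|,\|e^+\|\le3r$. Testing (12) with $\hat x$ and (11) with $y^+$ gives

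$$[F(y)+\nabla F(z)d-F(\hat x)]^Te^++d^T(Q+\beta'I)e^++\gamma\|e^+\|^2+[\nabla g(y)^T\lambda^+-\nabla\varphi(\hat x)]^Te^+\le0.$$

By (15) and the inequality $[F(y^+)-F(\hat x)]^Te^+\ge0$, the first term is at least $-\chi_F\|d\|\|e^+\|$.

For the last term, let $s^+:=g(y)+\nabla g(y)d$. Convexity gives $\nabla g(y)e^+\ge s^+-g(\hat x)$. Since $\lambda^+=\pi(s^+)\ge0$ and $\pi$ is non-decreasing,

$$(\lambda^+)^T\nabla g(y)e^+\ge(\lambda^+)^T[s^+-g(\hat x)]\ge\hat p^T[s^+-g(\hat x)]=\varphi(y^+)-B(y^+,y)-\varphi(\hat x).$$

The last term is thus at least $B(y^+,\hat x)-B(y^+,y)$.

By (15) and Young's inequality,

$$2B(y^+,y)+2\chi_F\|d\|\|e^+\|\le\|d\|_Q^2+(\chi_g+\chi_F^2/\gamma)\|d\|^2+\gamma\|e^+\|^2.$$

We also have $2d^TSe^+=\|e^+\|_S^2-\|e\|_S^2+\|d\|_S^2$ for $S=Q+\beta'I$. As $\beta'\ge\chi_g+\chi_F^2/\gamma$, the terms in $d$ can be dropped, which leaves

$$\|e^+\|_Q^2+(\beta'+\gamma)\|e^+\|^2+2B(y^+,\hat x)\le\|e\|_Q^2+\beta'\|e\|^2.\tag{16}$$

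Moreover, convexity and (15) give

$$2B(y^+,\hat x)\ge\max\{0,\tfrac14\|e^+\|_Q^2-\chi_g\|e^+\|^2\}.\tag{17}$$

*Localization.* Put $e^j:=y^j-\hat x$ and $E_j:=\|e^j\|^2+\|e^j\|_Q^2/\beta_j$. We claim that $E_j\le4r^2$ implies $\|e^{j+1}\|^2\le E_j$.

Let $u(\beta')$ solve the subproblem at $y^j$ with damping $\beta'\ge\beta_j$. Monotonicity yields

$$\|u(\beta')-u(\beta'')\|\le|\beta'-\beta''|D/\beta',\qquad\|u(\beta')-y^j\|\le\|A(y^j)+\gamma(y^j-c)\|/\beta'.$$

So $\|u(\beta')-\hat x\|$ is continuous in $\beta'$ and tends to $\|e^j\|\le2r$ as $\beta'\to\infty$. Whenever it is at most $3r$, it is at most $\sqrt{E_j}\le2r$ by (16). It therefore never enters $(2r,3r]$, and the claim follows. In particular, (16) and (17) apply to step $j$.

*The steps $j<j_0$.* We have $E_0\le2r^2$ and $1/\beta_{j+1}\le5/(4\beta_j)$. As long as $E_j\le4r^2$, (16) and (17) give

$$E_{j+1}\le E_j+(\chi_g/\beta_j)\|e^{j+1}\|^2\le(1+\chi_g/\beta_j)E_j.$$

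By (14), $\sum_{j<j_0}\chi_g/\beta_j\le5\chi_g/\beta\le5/8<\ln2$. By induction, $E_j\le4r^2$ for all $j\le j_0$.

*The steps $j\ge j_0$.* Since $\gamma/\beta\le1$ and $\chi_g\le\beta/8$, (17) implies

$$2B(y^+,\hat x)\ge\frac{\gamma}{4\beta}\|e^+\|_Q^2-\frac\gamma8\|e^+\|^2.$$

Then (16) gives $[1+\gamma/(4\beta)]E_{j+1}\le E_j$. The result follows, because $1+s\ge2^s$ on $[0,1]$. □

The algorithm is stated in Table 1, where $\Pi_X$ is the projection onto $X$.

---

**Table 1: An anchored SQP algorithm**

*Input:* $x^0\in X$ and $\varepsilon,\delta\in(0,1]$. A *run* with integer parameters $K\ge4$ and $\ell\ge1$ consists of Steps 0–3.

0. (*Initialization*): Define $\pi$ by (9). Let $\theta:=1/K$, $x^{-1}:=x^0$, $\gamma_0:=(1+\|A(x^0)\|)/(\theta^2D)$ and $t:=1$.

1. (*Termination criterion*): If $(x^{t-1},p(x^{t-1}))$ is acceptable, return it and stop the algorithm.

2. (*Prediction*): Let
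$$\gamma_t:=\frac{\gamma_{t-1}}{1+\theta},\qquad c^t:=(1-2\theta)x^{t-1}+2\theta x^0,\qquad z^t:=\Pi_X(2x^{t-1}-x^{t-2}).$$

3. (*SQP steps*): Let $(\gamma,c,z,p):=(\gamma_t,c^t,z^t,p(x^{t-1}))$. For $q=1,2,4,\dots$, perform $25q\ell$ steps of the pass with final damping $q\gamma_t$. As soon as a step gives $\|\xi^+\|\le\theta^2\gamma_tD$, let $x^t:=y^+$ and $\xi^t:=\xi^+$, increase $t$ by one, and go to Step 1.

*Choice of parameters:* In round $k=2,3,\dots$, start a run for every pair of powers of two with $4\le K\le2^k$ and $1\le\ell\le2^k$. Abandon a run when it asks for more than $2^k$ subproblems.

---

**Remark 3.2** (Observations on the algorithm). (a) Each subproblem requires at most two evaluations of $(F,g,\nabla g)$. Each iteration also requires one matrix $H(z,2p)$ with its part $Q$, one projection onto $X$, and one evaluation of $\Psi$. The individual Hessians $\nabla^2g_i$ are never needed.

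(b) As in [Pat00], the multiplier estimate is computed from the primal iterate, and is not taken from the preceding subproblem.

## 4 Convergence analysis

We begin with a lemma that holds for every run. Iteration $t$ is said to be *started* when its Step 2 is reached. Let $\hat x^t$ solve (11) with $(\gamma,c)=(\gamma_t,c^t)$. With $c^0:=x^0$ and $\xi^0:=A(x^0)$, define

$$v^t:=x^t-x^{t-1},\qquad a^t:=\xi^t-\gamma_t(x^t-c^t)\in A(x^t)+N_X(x^t),\qquad t\ge0.$$

Then $v^0=0$, and $\|\xi^t\|\le\theta^2\gamma_tD$ holds also for $t=0$. The difficulty of iteration $t$ is measured by

$$\sigma_t:=\frac1{\theta^3D^2}\Big[\frac{\Delta(\hat x^t,x^{t-1})}{\gamma_t}+\frac14\|\hat x^t-z^t\|^2\Big].\tag{18}$$

**Lemma 4.1** (The average difficulty is bounded). *If iteration $t$ is started, then*

$$\|a^{t-1}\|\le10\theta\gamma_tD,\qquad\sigma_t\le19K,\qquad\sum_{s=1}^t\sigma_s\le30t.$$

*Proof.* Let $(x,\xi)$ be $(\hat x^t,0)$ or, if the iteration is completed, $(x^t,\xi^t)$. Put $v:=x-x^{t-1}$ and $a:=\xi-\gamma_t(x-c^t)\in A(x)+N_X(x)$. We have

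$$x-c^t=v+2\theta(x^{t-1}-x^0),\qquad x^{t-1}-c^{t-1}=(1-2\theta)v^{t-1}+2\theta(x^{t-1}-x^0).$$

Since $\gamma_{t-1}=(1+\theta)\gamma_t$, it follows that

$$\frac{a-a^{t-1}}{\gamma_t}=-v+\kappa v^{t-1}+u,\qquad u:=2\theta^2(x^{t-1}-x^0)+\frac{\xi-\xi^{t-1}}{\gamma_t},$$

where $\kappa:=(1+\theta)(1-2\theta)\in[\frac12,1-\theta]$ and $\|u\|\le5\theta^2D$. Take the inner product with $v$. By Proposition 2.3(a) and the monotonicity of $N_X$,

$$\Delta(x,x^{t-1})/\gamma_t+\|v\|^2\le\kappa v^Tv^{t-1}+5\theta^2D\|v\|.\tag{19}$$

In particular, $\|v\|\le(1-\theta)\|v^{t-1}\|+5\theta^2D$. By induction, $\|v\|\le5\theta D$ in every iteration and for both choices of $x$. Hence

$$\|a^{t-1}\|\le\gamma_{t-1}(\theta^2+7\theta)D\le10\theta\gamma_tD.$$

Next, $\kappa v^Tv^{t-1}\le\frac12\|v\|^2+\frac12\|v^{t-1}\|^2-\frac14\|v-v^{t-1}\|^2$. For $\hat v^t:=\hat x^t-x^{t-1}$, the nonexpansiveness of $\Pi_X$ gives $\|\hat x^t-z^t\|\le\|\hat v^t-v^{t-1}\|$. Thus (19) yields

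$$\theta^3D^2\sigma_t\le\tfrac12\|v^{t-1}\|^2-\tfrac12\|\hat v^t\|^2+25\theta^3D^2.\tag{20}$$

It follows that $\sigma_t\le12.5K+25\le19K$.

Finally, for $s<t$, the strong monotonicity of (11) gives $\|v^s-\hat v^s\|\le\|\xi^s\|/\gamma_s\le\theta^2D$. Therefore $\frac12\|v^s\|^2-\frac12\|\hat v^s\|^2\le5\theta^3D^2$. Summing (20) proves the last assertion. □

**Theorem 4.2** (Global complexity). *Let the assumptions following (1) hold, and let $x^0\in X$ and $\varepsilon,\delta\in(0,1]$. The algorithm of Table 1 returns $(x,p)\in X\times\mathbb R^m_+$ with*

$$\psi(x)\le\Psi(x,p)\le\varepsilon,\qquad\max_ig_i(x)\le\delta,$$

*after at most $CK_*\log^5\Xi$ subproblems (12). Here $C$ is an absolute constant, and $K_*$ is given by (7) for any constants that satisfy (6).*

*Proof.* Only acceptable pairs are returned, so by Proposition 2.1(a) it suffices to count the subproblems. Let $C_0\ge4$ be an absolute constant, and consider the run whose parameters are the powers of two with

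$$C_0\log_2\Xi\le\ell<2C_0\log_2\Xi,\qquad\ell K_*\le K<2\ell K_*.$$

Call a quantity *moderate* if it is at most $(\ell\Xi)^b$, where $b$ is an absolute constant independent of $C_0$. For example, $K$ and $1/\tau=2\ell/\delta$ are moderate. Finitely many such exponents $b$ occur below, and we fix $C_0$ so large that $(\ell\Xi)^b\le2^\ell$ for all of them. In particular, Proposition 2.4 applies.

Let $R:=m\Xi2^\ell/\tau$ and $\Gamma:=2\Xi+5\Xi R$, so that $2^{-\ell}\Gamma$ is moderate. By Proposition 2.2, $\|p(x)\|_1\le R$ on $X$. Hence $\|A(x^0)\|\le\Gamma$ and $\|Q\|\le2\Xi R\le\Gamma$. In (13), with $d=y^+-y$, we have

$$\|[\nabla g(y^+)-\nabla g(y)]^Tp(y^+)\|\le\Xi R\|d\|,\qquad\|p(y^+)-\lambda^+\|_1\le2R\|d\|.$$

Consequently a step with damping $\beta$ satisfies

$$\|\xi^+\|\le(\Gamma+\beta)\|y^+-y\|.\tag{21}$$

*The number of iterations.* Suppose that iteration $t$ is started. Then $(x^{t-1},p(x^{t-1}))$ is not acceptable, so Proposition 2.4 and Lemma 4.1 give

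$$\frac1{\gamma_t}\le\frac{10\theta D^2}{\varepsilon},\qquad\|p(x^{t-1})\|_1\le m\omega+\frac{20\theta\gamma_tD^2}{\tau}.\tag{22}$$

Thus $1/\gamma_t$ is moderate, and

$$2^{t/K}\le(1+\theta)^t=\gamma_0/\gamma_t\le10KD(1+\Gamma)/\varepsilon\le2^{2\ell}.$$

At most $2K\ell$ iterations are therefore started.

*The damping needed in iteration $t$.* Let

$$\hat p:=p(\hat x^t),\qquad r:=\|\hat x^t-z^t\|,\qquad\rho:=m\omega+2\Delta(\hat x^t,x^{t-1})/\tau.$$

By (22), the numbers $mL/\gamma_t$ and $m\tau/(\theta\gamma_tD^2)$ are moderate. Since $\omega=2^{-\ell}$, we get $Lm\omega\le\gamma_t$ and $m\omega\le\theta\gamma_tD^2/\tau$. The bound $\sigma_t\le19K$ gives $\Delta(\hat x^t,x^{t-1})\le5\theta\gamma_tD^2$. Proposition 2.3(b) and (22) now yield

$$\|\hat p\|_1\le53\theta\gamma_tD^2/\tau.\tag{23}$$

Apply Proposition 2.3(c) to $\hat x^t$ and $x^{t-1}$ in both orders. With $Q=2W(z^t,p(x^{t-1}))$, we obtain

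$$\tfrac14Q-L\rho I\preceq W(z^t,\hat p)\preceq Q+L\rho I.$$

By (6), condition (15) then holds with

$$\chi_F:=\eta_F+4M_Fr,\qquad\chi_g:=L\rho+\|\hat p\|_1(\eta_g+4M_gr).$$

From $K\ge\ell K_*$ we have

$$\max\Big\{\frac{\theta\eta_FD^2}{\varepsilon},\frac{\theta^{5/2}M_FD^3}{\varepsilon}\Big\}\le1,\qquad\max\Big\{\frac{\theta^3LD^2}{\tau},\frac{\theta\eta_gD^2}{\tau},\frac{\theta^{5/2}M_gD^3}{\tau}\Big\}\le2.$$

By (18), $r\le2\theta^{3/2}D\sqrt{\sigma_t}$ and $\Delta(\hat x^t,x^{t-1})\le\theta^3D^2\gamma_t\sigma_t$. Together with (22) and (23), these bounds give

$$\chi_F/\gamma_t\le10+80\sqrt{\sigma_t},\qquad\chi_g/\gamma_t\le107+4\sigma_t+848\sqrt{\sigma_t}.$$

So Proposition 3.1 applies to every pass with

$$q\ge q_t:=1+8\chi_g/\gamma_t+(\chi_F/\gamma_t)^2,$$

and $q_t\le C_1(1+\sigma_t)$ for an absolute constant $C_1$.

*The cost of iteration $t$.* Let $q$ be the first power of two with $q\ge q_t$. Then $q<2q_t$, and $q$ is moderate because $\sigma_t\le19K$. Hence

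$$4K^2(\Gamma/\gamma_t+q)\le2^{2\ell}.$$

In particular $\|Q\|\le2^{2\ell}\gamma_t$, and since $(4/5)^4<1/2$ we have $j_0\le8\ell$. For $j:=j_0+16q\ell<25q\ell$, Proposition 3.1 gives $\|y^{j+1}-y^j\|\le4D\,2^{-2\ell}$. By (21), this step has

$$\|\xi^+\|\le4D(\Gamma+q\gamma_t)2^{-2\ell}\le\theta^2\gamma_tD.$$

Step 3 thus ends in this pass or earlier, after at most $50q\ell\le100C_1\ell(1+\sigma_t)$ subproblems in all.

*The total cost.* Every started iteration is completed, and there are at most $2K\ell$ of them. By Lemma 4.1, the run returns an acceptable pair, unless it is abandoned, after at most

$$100C_1\ell\cdot31\cdot2K\ell=O(K_*\log^3\Xi)$$

subproblems. Let $k$ be the first integer for which $2^k$ is at least this number. The run then belongs to round $k$ and is not abandoned there. Rounds $2,\dots,k$ use at most $2(k+1)^22^k$ subproblems, and $k=O(\log\Xi)$ because $K_*\le\Xi$. □

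Letting the tolerances tend to zero gives the conclusion of [Pat00, Theorem 4.3] for the present method. Its primal part needs no constraint qualification.

**Corollary 4.3** (Global convergence). *Let $(\tilde x^k,\tilde p^k)$ be returned by the algorithm for tolerances $(\varepsilon_k,\delta_k)\to(0,0)$, from arbitrary starting points in $X$.*

(a) *The distance from $\tilde x^k$ to the solution set of (1) tends to zero.*

(b) *Under the Slater condition, $\{(\tilde x^k,\tilde p^k)\}$ is bounded, and its distance to the solution set of (2) tends to zero.*

*Proof.* We have $\max_ig_i(\tilde x^k)\le\delta_k$, and $F(\tilde x^k)^T(\tilde x^k-y)\le\varepsilon_k$ for all $y\in X\cap G$. So every accumulation point solves (1), and (a) follows from the compactness of $X$. Under the Slater condition, $\{\tilde p^k\}$ is bounded by Proposition 2.1(c). Every accumulation point of the pairs solves (2), by the continuity of $\Psi$ and Proposition 2.1(b). □

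## 5 Two applications

We specialize Theorem 4.2 to two classes of problems. In each case we give a lower bound for the following class of methods.

**Definition 5.1** (Conventional SQP method). Let $X$ be a ball centred at the origin, and let $S$ denote the linear span of the subproblem solutions found so far, initially $\{0\}$. A method is *conventional* if its output lies in $X\cap S$ and each of its subproblems has the form

$$0\in F(y)+H(z,p)(y^+-y)+\beta(y^+-c)+\nabla g(y)^T\lambda^++N_X(y^+).\tag{24}$$

Here $y,z,c\in X\cap S$ and $\beta>0$, and any rule may tie $\lambda^+$ to the linearized constraints. The estimate $p\ge0$ may have $p_i>0$ only if the linearization of $g_i$ at some point of $X\cap S$ is non-negative somewhere on $X$.

The condition on $p$ holds for multipliers taken from earlier subproblems with hard linearized constraints, or from (5). It excludes barrier methods. The algorithm of Table 1 with $x^0=0$ is conventional: its two proximal terms combine into one, and $p_i(x)>0$ only if $g_i(x)>0$.

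In both examples below, $X$ is the ball of diameter $D$ about the origin in $\mathbb R^N$, and $V_k$ is the span of the first $k$ coordinate vectors. Every element of $N_X(y^+)$ is a non-negative multiple of $y^+$. The proofs use the classical chain technique (see [Nes04]).

### 5.1 Quadratically constrained problems

Let $F$ be affine and each $g_i$ quadratic. Then $M_F=M_g=\eta_F=\eta_g=0$, and Theorem 4.2 gives

$$\tilde O\big(1+(LD^2/\delta)^{1/3}\big)$$

subproblems. The tolerance $\varepsilon$ enters only through logarithms.

This covers convex quadratically constrained quadratic programs, where $F=\nabla f$ and $f(x)-\min_{X\cap G}f\le\psi(x)$. For comparison, accelerated first-order methods with linearized constraints have the exponent $1/2$ [Nes04, Section 2.3; ZhL22].

**Proposition 5.2** (The exponent $1/3$ is sharp for conventional methods). *Let $\varepsilon>0$ and $N:=\lfloor(3LD^2/(16\delta))^{1/3}\rfloor\ge1$. There is a problem with constant $F$, $N$ quadratic constraints with $\|\nabla^2g_i\|\le L$, and a Slater point, on which every conventional method needs more than $N/4$ subproblems to attain $\psi(x)\le\varepsilon$ and $\max_ig_i(x)\le\delta$.*

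*Proof.* Let $s:=D/(2N^{3/2})$, so that $\delta\le3Ls^2/4$. With $x_{N+1}:=0$, define

$$F:\equiv\Big(-\frac{3\varepsilon}{Ns},0,\dots,0\Big)^T,\qquad g_i(x):=\frac L4\big[(x_i-x_{i+1})^2-s^2\big],\quad i=1,\dots,N.$$

The origin is a Slater point.

Suppose that $S\subseteq V_k$. For $i>k$, the linearization of $g_i$ at any point of $V_k$ is the negative constant $-Ls^2/4$, so $p_i=0$. Each component $i>k+1$ of (24) then says that a positive multiple of $y_i^+$ is zero. By induction, $S\subseteq V_k$ after $k$ subproblems.

Let $x\in X\cap V_k$ with $k\le N/4$ and $\max_ig_i(x)\le\delta$. Then $|x_i-x_{i+1}|\le2s$ for all $i$, so $x_1\le2ks\le Ns/2$. The point $x^*$ with $x_i^*=(N+1-i)s$ lies in $X\cap G$. Hence $\psi(x)\ge F^T(x-x^*)\ge3\varepsilon/2$. □

### 5.2 Problems with Lipschitz or Hölder continuous derivatives

If $\nabla F$ and all $\nabla^2g_i$ are Lipschitz continuous on $X$, Theorem 4.2 gives

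$$\tilde O\big(1+(M_FD^3/\varepsilon)^{2/5}+(M_gD^3/\delta)^{2/5}+(LD^2/\delta)^{1/3}\big)$$

subproblems. For $\delta=\varepsilon$, the exponent is the one that is optimal when no constraints are linearized [ZWZ26, ZCP26, JiY26].

Suppose instead that these derivatives are Hölder continuous with exponent $\nu\in(0,1]$. The inequality $s^\nu\le r^\nu+r^{\nu-1}s$, for $s\ge0$ and $r>0$, supplies constants for (6). With $\delta=\varepsilon$ and $r=\varepsilon^{3/(2+3\nu)}$, the bound becomes $\tilde O(\varepsilon^{-2/(2+3\nu)})$, without any change to the algorithm.

For completeness, we verify the lower bound in the Lipschitz case for our criterion and class of methods. The exponent, and the use of a chain of flat scalar gates, come from the works just cited.

**Proposition 5.3** (The exponent $2/5$ is sharp for conventional methods). *Let $N:=\lfloor(M_FD^3/(128\varepsilon))^{2/5}\rfloor\ge1$. There is a problem with $g\equiv-1$ and a monotone $F$ with $M_F$-Lipschitz Jacobian, on which every conventional method needs at least $N$ subproblems to attain $\psi(x)\le\varepsilon$.*

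*Proof.* Let $s:=D/(4N^{3/2})$, and define $h$ by $h(0)=0$ and $h'(u)=\min\{1,\max\{0,u/s\}\}$. Then $u-h(u)\le s/2$ for all $u$. Put

$$F(x):=M_Fs\,\big[x-(Ns,h(x_1),\dots,h(x_{N-1}))^T\big].$$

This is a positive multiple of the identity minus a nonexpansive mapping, so it is monotone. Its Jacobian is $M_F$-Lipschitz. It has a zero $x^*$ with $0\le x_i^*\le Ns$, so that $\|x^*\|\le D/4$.

Since $h(0)=h'(0)=0$, the induction in the previous proof shows that $S\subseteq V_k$ after $k$ subproblems. For $x\in X\cap V_k$ with $k<N$,

$$\sum_{i=1}^{k+1}F_i(x)=M_Fs\Big(\sum_{i=1}^k[x_i-h(x_i)]-Ns\Big)<-\tfrac12M_FNs^2.$$

Thus $\|F(x)\|>\frac12M_F\sqrt Ns^2$. By monotonicity $F(x)^Tx\ge F(x)^Tx^*$, and therefore

$$\psi(x)=F(x)^Tx+\tfrac D2\|F(x)\|\ge\tfrac D4\|F(x)\|>\frac{M_FD^3}{128N^{5/2}}\ge\varepsilon.\qquad\square$$

## 6 Observations and final remarks

Our proofs do not use [Pat00, Theorem 4.3], which as stated can fail from an infeasible starting point. In the notation of that paper, take $X=[-1,1]$, $g(x)=x$, $F\equiv-1$, $\varphi(y,x)=(y-x)^2/2$ and $x^0=1$. The subproblem solution is $y=0$, and for every $\alpha>0$,

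$$\psi_\alpha(1)=-1-\frac1{2\alpha}<0<\frac1{2\alpha}\le\theta(1,\alpha).$$

Every iteration is then a null step, whatever the penalty parameter, and the iterates remain at the infeasible point $1$. The cause is that the gap function can be negative outside $G$. For this reason we test the gap and the constraint violation separately.

Unlike the method of [Pat00], ours is not a descent method, and the function $\pi$ acts as a penalty. The range that $\pi$ must cover is, however, determined by the tolerances and by $\Xi$. It does not depend on an optimal multiplier, and none need exist.

Theorem 4.2 counts exactly solved subproblems, each with $O(m\ell)$ linear constraints in addition to $X$. It does not count arithmetic operations. For convex quadratically constrained programs, interior point methods need $\tilde O(\sqrt m)$ linear systems [NeN94], so the bound of Section 5.1 is of interest mainly when $m$ is large. We have not tried to reduce the constants or the logarithmic factors, and we report no numerical experiments.

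Two questions remain open. We do not know whether the term $(M_gD^3/\delta)^{2/5}$ can be reduced when $\delta$ is much smaller than $\varepsilon$. Nor do we know whether a method outside Definition 5.1, with subproblems of the same type, can improve the exponent $1/3$ while keeping a logarithmic dependence on $m$.
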